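# From Cascades to Reachability: A Short Proof for Complementary Influence Maximization

Claude

*Autonomous unpublished manuscript*

## Abstract

The Comparative Independent Cascade (Com-IC) model of Lu, Chen and Lakshmanan describes two interacting items that spread through a social network. Their main result is that, in two ranges of complementary parameters, seed selection is submodular and reverse-reachable sets give a $(1-1/e-\epsilon)$-approximation. We give a short, self-contained proof. The outcome of a cascade is the least pair of sets closed under two rules, and in both ranges this pair is a reachability set in an auxiliary graph. One description thus yields monotonicity, submodularity and the sampling algorithm.

We prove the result for Self Influence Maximization in full. For Complementary Influence Maximization the printed statement is false, as Chen and Zhang observed. We prove it for every parameter value in its range where submodularity holds, and for the whole range when seeds take the same adoption test as other nodes.

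## 1 Introduction

Influence maximization asks for $k$ seeds in a social network that trigger the largest expected number of adoptions. For a single item, the classical analysis takes a few lines [2]. Once the random edges are fixed, the adopters are the nodes reachable from the seeds, so the objective is a coverage function.

Complementary items seem to spoil this picture. In the Com-IC model [1], a user may decline item $\mathcal A$, adopt item $\mathcal B$ later, and then change her mind. Lu, Chen and Lakshmanan study two problems in this model. SelfInfMax chooses $\mathcal A$-seeds to spread $\mathcal A$, and CompInfMax chooses $\mathcal B$-seeds to help $\mathcal A$. Their main result is the submodularity of these objectives in two parameter ranges, with the resulting approximation guarantee (Theorems 4–8 of [1], in the arXiv numbering).

We show that the classical picture survives, provided that for CompInfMax we take two copies of each node. Our contributions are as follows.

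- We describe the outcome of a cascade without reference to time (§5.1). This replaces the nine-case analysis of tie-breaking and the inductions over time steps for complementary items in [1].
- We express the outcome as reachability from the seeds (§5.3). For CompInfMax, one lemma replaces both the zig-zag path construction behind Theorem 5 of [1] and the analysis of the four-case search behind Theorem 8.
- We obtain each reverse-reachable set by one forward and one backward search, and deduce the approximation guarantee (§6).

**Scope.** The CompInfMax half cannot be proved as printed, because it is false. Theorem 1 below adds a condition to it, and the appendix shows that the condition cannot be dropped. The appendix is not used in the proof. We do not treat competing items or the expected running-time bounds of [1].

## 2 Background & Related Work

A set function $f$ is *monotone* if $f(S)\le f(T)$ whenever $S\subseteq T$. It is *submodular* if also $f(S\cup\{u\})-f(S)\ge f(T\cup\{u\})-f(T)$ for all $S\subseteq T$ and $u\notin T$; we use this inequality as the definition whether or not $f$ is monotone. For a fixed set $R$, the indicator of $S\cap R\neq\emptyset$ has both properties, and so does any nonnegative combination of such indicators.

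Kempe, Kleinberg and Tardos [2] introduced the live-edge argument for the Independent Cascade (IC) model and proved its maximization problem NP-hard. Reverse-reachable sets (RR-sets) are due to Borgs et al. [3], and the sampling analysis in §6.1 is that of Tang, Xiao and Shi [4].

From [1] we take the random thresholds and the observation that the two items travel together when $q_{\mathcal B|\mathcal A}=1$. The conditions on our arcs are essentially their "diffusible" and "suspended" node labels. Describing a monotone process by its least closed set is a standard device. What we add is the use of that device for Com-IC and the two-layer graph.

The closest later work is by Chen and Zhang [5], who determined the parameters for which Com-IC is submodular. They treat the SelfInfMax range by letting $\mathcal B$ spread first, which is also the idea of our Lemma 2. They treat CompInfMax with $q_{\mathcal B|\emptyset}=1$ by a path argument. Both arguments use the irrelevance of arrival order, for which they refer to [1]. They also refuted Theorem 5 of [1], and remarked, without a separate proof, that it becomes correct if seeds are tested. Our Lemma 3 covers that case and the case $q_{\mathcal B|\emptyset}=1$ together.

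We use two standard facts.

**Greedy bound [6].** If $g$ is monotone and submodular and $g(\emptyset)=0$, then $k$ greedy steps give a set of value at least $(1-1/e)\max_{|S|=k}g(S)$.

**Chernoff bound (as used in [4]).** The average $\hat\pi$ of $\theta$ independent Bernoulli variables of mean $\pi$ satisfies $\Pr[|\hat\pi-\pi|\ge t]\le 2\exp(-\theta t^2/(2\pi+t))$ for $t>0$.

## 3 Comparative Independent Cascade Model

Let $G=(V,E,p)$ be a directed graph with $n$ nodes, $m$ edges and edge probabilities $p$. The model has four *global adoption probabilities* (GAPs). We assume throughout that they are mutually complementary:
$$q_{\mathcal A|\emptyset}\le q_{\mathcal A|\mathcal B},\qquad q_{\mathcal B|\emptyset}\le q_{\mathcal B|\mathcal A}.$$

**Diffusion dynamics.** Each edge $e$ is independently *live* with probability $p(e)$, and keeps this status for both items. At time 0 the seed sets $S_{\mathcal A}$ and $S_{\mathcal B}$ adopt their items without a test. The rules for $\mathcal A$ are as follows, and those for $\mathcal B$ are symmetric.

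1. One step after adopting $\mathcal A$, a node informs its out-neighbors along live edges. Simultaneous messages are processed one at a time, in an order that will not matter.
2. A node outside $S_{\mathcal A}$ is *tested* when it is first informed of $\mathcal A$. It adopts $\mathcal A$ with probability $q_{\mathcal A|\mathcal B}$ if it has already adopted $\mathcal B$, and with probability $q_{\mathcal A|\emptyset}$ otherwise.
3. A node that fails this test and later adopts $\mathcal B$ *reconsiders* once. It adopts $\mathcal A$ with probability $\rho_{\mathcal A}=(q_{\mathcal A|\mathcal B}-q_{\mathcal A|\emptyset})/(1-q_{\mathcal A|\emptyset})$.

Let $\sigma_{\mathcal A}(S_{\mathcal A},S_{\mathcal B})$ and $\sigma_{\mathcal B}(S_{\mathcal A},S_{\mathcal B})$ be the expected final numbers of adopters.

**Tested seeds.** A footnote of [1] describes the variant in which seeds are merely informed of their item. For each node $v$ and each item, one adds a dummy node with an edge of probability 1 to $v$, and chooses seeds among the dummies.

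## 4 Formal Problem Statements

Let $U\subseteq V$ be the set of permitted seeds, and let $1\le k\le|U|$. In the basic model $U=V$. Both problems ask for a $k$-set $S\subseteq U$ maximizing a function $f$, whose maximum we call $\mathit{OPT}$.

**Problem 1 (SelfInfMax).** Given $S_{\mathcal B}$, maximize $f(S)=\sigma_{\mathcal A}(S,S_{\mathcal B})$.

**Problem 2 (CompInfMax).** Given $S_{\mathcal A}$, maximize $f(S)=\sigma_{\mathcal A}(S_{\mathcal A},S)-\sigma_{\mathcal A}(S_{\mathcal A},\emptyset)$.

Both problems are NP-hard [1]. With all GAPs equal to 1, Problem 1 is the IC problem. For Problem 2, give each node a dummy in-neighbor as above and let $S_{\mathcal A}$ be the set of dummies. Set $q_{\mathcal A|\emptyset}=0$ and the other GAPs to 1. An original node then adopts $\mathcal A$ exactly when it adopts $\mathcal B$. So $f(S)$ is the IC spread of $S$, with each dummy replaced by its original.

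**Theorem 1.** *Consider either of the following settings.*

- *(I) SelfInfMax with $q_{\mathcal B|\emptyset}=q_{\mathcal B|\mathcal A}$.*
- *(II) CompInfMax with $q_{\mathcal B|\mathcal A}=1$, where at least one of the following holds: (a) $q_{\mathcal B|\emptyset}=1$; (b) $q_{\mathcal A|\emptyset}=q_{\mathcal A|\mathcal B}$; (c) no node of $U$ has an incoming edge.*

*Then $f$ is monotone and submodular on subsets of $U$, and an RR-set can be generated in $O(n+m)$ time. For $\epsilon,\ell>0$, the algorithm GeneralTIM of §6.1 returns a $(1-1/e-\epsilon)$-approximate solution with probability at least $1-n^{-\ell}$.*

*In setting (I), moreover, $\sigma_{\mathcal B}$ is independent of $S_{\mathcal A}$, and is monotone and submodular in $S_{\mathcal B}$.*

Condition (c) covers tested seeds. In [1], part (II) is asserted for $U=V$ without (a) or (b). Example 1 shows that submodularity can then fail for every choice of GAPs violating both conditions.

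## 5 Properties of Com-IC

### 5.1 An Equivalent Possible World Model

A *possible world* consists of the live edges and of independent thresholds $\alpha^v_{\mathcal A},\alpha^v_{\mathcal B}$ for each node $v$, uniform on $(0,1]$. Call $v$ *$\mathcal A$-ready* if $\alpha^v_{\mathcal A}\le q_{\mathcal A|\emptyset}$, and *$\mathcal A$-open* if $\alpha^v_{\mathcal A}\le q_{\mathcal A|\mathcal B}$. Define $\mathcal B$-ready and $\mathcal B$-open symmetrically. For each item, ready nodes are open.

A pair $(A,B)$ of node sets is *closed* if every live edge $(u,v)$ obeys two rules.

- **(RA)** If $u\in A$, and $v$ is $\mathcal A$-ready or is an $\mathcal A$-open node of $B$, then $v\in A$.
- **(RB)** If $u\in B$, and $v$ is $\mathcal B$-ready or is a $\mathcal B$-open node of $A$, then $v\in B$.

Pairs are compared by inclusion in each coordinate.

**Lemma 1.** *The final pair of adopter sets is distributed as the least closed pair containing $(S_{\mathcal A},S_{\mathcal B})$ in a random possible world.*

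*Proof.* Let a test of $v$ for $\mathcal A$ succeed when $\alpha^v_{\mathcal A}$ is at most the applicable GAP, and let a reconsideration succeed when $v$ is $\mathcal A$-open. Do the same for $\mathcal B$. Before the test nothing is known about $\alpha^v_{\mathcal A}$. Before a reconsideration we know only that $\alpha^v_{\mathcal A}>q_{\mathcal A|\emptyset}$, so it succeeds with probability $\rho_{\mathcal A}$. This run therefore has the law of Com-IC.

Every adoption after seeding is an application of (RA) or (RB) to earlier adoptions. Hence the final pair lies in every closed pair that contains the seeds.

The final pair is also closed. Suppose the premise of (RA) holds at the end and $v\notin S_{\mathcal A}$. Then $v$ was tested for $\mathcal A$, and it passed if it is $\mathcal A$-ready. Otherwise $v$ is $\mathcal A$-open and adopted $\mathcal B$. If it did so before the test, it passed the test, and if afterwards, it passed the reconsideration. Rule (RB) is symmetric. ∎

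We call this least closed pair the *outcome*.

### 5.2 Monotonicity

**Corollary 1.** *The functions $\sigma_{\mathcal A}$ and $\sigma_{\mathcal B}$ are nondecreasing in both seed sets and, within the complementary range, in all four GAPs.*

*Proof.* Enlarging a seed set or raising a GAP only adds requirements on a closed pair containing the seeds. ∎

### 5.3 Submodularity in the Complementary Setting

Fix a possible world. In each setting we build a graph that does not depend on the seed set $S$ being chosen.

**One-way complementarity.** Let $B_0$ be the set of nodes reachable from $S_{\mathcal B}$ along live edges with $\mathcal B$-ready heads. Let $H_1$ be the graph on $V$ formed by the live edges whose head is $\mathcal A$-ready or is an $\mathcal A$-open node of $B_0$.

**Lemma 2.** *Suppose $q_{\mathcal B|\emptyset}=q_{\mathcal B|\mathcal A}$. The outcome for seeds $(S,S_{\mathcal B})$ is $(X,B_0)$, where $X$ is the set reachable from $S$ in $H_1$.*

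*Proof.* The outcome contains $B_0$ by (RB), and then $X$ by (RA). Conversely, $(X,B_0)$ contains the seeds and obeys (RA) by construction. It obeys (RB) because every $\mathcal B$-open node is $\mathcal B$-ready. ∎

**The two-layer graph.** Now suppose $q_{\mathcal B|\mathcal A}=1$, so that every node is $\mathcal B$-open. Let $A_0$ be the set of nodes reachable from $S_{\mathcal A}$ along live edges with $\mathcal A$-ready heads.

The graph $H_2$ has two vertices for each node $v$. The vertex $v$ stands for "$v$ adopts $\mathcal B$", and the vertex $v'$ for "$v$ adopts both items". There are four types of arcs.

1. $u\to v$, if $(u,v)$ is live and $v$ is $\mathcal B$-ready or lies in $A_0$.
2. $u'\to v'$, if $(u,v)$ is live and $v$ is $\mathcal A$-ready, or is both $\mathcal A$-open and $\mathcal B$-ready.
3. $v\to v'$, if $v$ is $\mathcal A$-open and has a live edge coming from $A_0$.
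4. $v'\to v$, for every $v$.

Call a node *stuck* if it has an incoming edge and is $\mathcal A$-open, but is neither $\mathcal A$-ready nor $\mathcal B$-ready. For $S\subseteq V$, put
$$Y=\{v: v\text{ is reachable from }S\text{ in }H_2\},\qquad Z=\{v: v'\text{ is reachable from }S\text{ in }H_2\}.$$

**Lemma 3.** *Suppose $q_{\mathcal B|\mathcal A}=1$. The outcome for seeds $(S_{\mathcal A},S)$ contains $(A_0\cup Z,\,Y)$. It equals this pair if $S$ has no stuck node.*

*Proof.* The $\mathcal A$-adopters include $A_0$, by (RA). The statements that the vertices stand for are true on $S$, and each arc preserves their truth. For type 1 use (RB), for type 3 use (RA), and type 4 is trivial. For type 2 use (RA) and then (RB) if $v$ is $\mathcal A$-ready, and the opposite order otherwise. This proves the containment.

For equality, note that $(A_0\cup Z,Y)$ contains the seeds, so it suffices to show that it is closed. Let $(u,v)$ be live.

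*Rule (RB).* Let $u\in Y$. If $v$ is $\mathcal B$-ready or lies in $A_0$, a type 1 arc gives $v\in Y$. If $v\in Z$, a type 4 arc does.

*Rule (RA).* Let $u\in A_0\cup Z$, and let $v$ be $\mathcal A$-ready or an $\mathcal A$-open node of $Y$.

- If $u\in A_0$, then $v\in A_0$ when $v$ is $\mathcal A$-ready, and otherwise $v\in Z$ by a type 3 arc.
- If $u\in Z$ and $v$ is not stuck, then $v\in Z$ by a type 2 arc.
- If $u\in Z$ and $v$ is stuck, then $v\in Y\setminus S$. So a path from $S$ enters the vertex $v$ by an arc of type 1 or 4. Since $v$ is not $\mathcal B$-ready, this means $v\in A_0$ or $v\in Z$. ∎

Taking $S=\emptyset$ shows that $A_0$ is the set of $\mathcal A$-adopters when there are no $\mathcal B$-seeds.

**Proof of Theorem 1, submodularity.** Define the *RR-set* of a node $v$ as follows.

- In setting (I), $R(v)$ is the set of nodes of $U$ that reach $v$ in $H_1$.
- In setting (II), $R(v)$ is the set of nodes of $U$ that reach $v'$ in $H_2$ if $v\notin A_0$, and is empty if $v\in A_0$.

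Each of (a), (b) and (c) ensures that $U$ has no stuck node. By Lemmas 2 and 3, a node $v$ is therefore counted by the objective exactly when $S$ meets $R(v)$. Let $R$ be the RR-set of a uniformly random node in a random world. Then
$$f(S)=n\cdot\Pr[S\cap R\ne\emptyset]\qquad\text{for all }S\subseteq U.\tag{1}$$
Hence $f$ is monotone and submodular.

In setting (I) we also have $\sigma_{\mathcal B}=\mathbb E|B_0|$. The set $B_0$ is reachable from $S_{\mathcal B}$ in a graph that depends on neither seed set, so the same reasoning gives the claim about $\sigma_{\mathcal B}$. ∎

## 6 Approximation Algorithms

### 6.1 A General Solution Framework

As in [1], GeneralTIM uses a lower bound $0<\mathit{LB}\le\mathit{OPT}$. It draws
$$\theta\ \ge\ \frac{(8+2\epsilon)\,n\left(\ell\ln n+\ln\binom nk+\ln 2\right)}{\epsilon^2\,\mathit{LB}}$$
independent copies of $R$. It then greedily picks $k$ nodes of $U$ to meet as many copies as possible.

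**Lemma 4 (after [4]).** *If (1) holds for all $k$-subsets of $U$, then the output $S$ satisfies $f(S)\ge(1-1/e-\epsilon)\mathit{OPT}$ with probability at least $1-n^{-\ell}$.*

*Proof.* For a $k$-set $T$, let $\pi(T)=f(T)/n$, and let $\hat\pi(T)$ be the fraction of samples that meet $T$. Put $\pi^*=\mathit{OPT}/n$ and $t=\epsilon\pi^*/2$. Since $\pi(T)\le\pi^*$, the Chernoff bound gives
$$\Pr\big[|\hat\pi(T)-\pi(T)|\ge t\big]\le2\exp\!\Big(-\frac{\theta\epsilon^2\pi^*}{8+2\epsilon}\Big)\le n^{-\ell}\Big/\binom nk .$$
So with probability at least $1-n^{-\ell}$, all $k$-sets have error less than $t$. In that event the greedy bound gives
$$\pi(S)\ge\hat\pi(S)-t\ge(1-1/e)(\pi^*-t)-t\ge(1-1/e-\epsilon)\pi^*.\qquad∎$$

**Remarks.** The lower bound can be dispensed with when $\mathit{OPT}>0$. Discarding empty samples multiplies the right side of (1) by a constant. A random $k$-subset of $U$ meets any nonempty sample with probability at least $k/n$. So Lemma 4 applies to the rescaled objective with $\mathit{LB}=k$.

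Lemma 4 also gives Theorem 6 of [1], which concerns any model where each node's activation indicator $g$ is monotone and submodular in every world. If $S\ne\emptyset$ and $g$ vanishes on all singletons of $S$, then $g(\emptyset)=0$ and $g(S)\le\sum_{u\in S}g(\{u\})=0$. Hence $g(S)=1$ exactly when $S$ meets $\{u:g(\{u\})=1\}$, and (1) follows.

### 6.2 Generating RR-Sets

**Proof of Theorem 1, algorithm.** Sample a world and a node $v$. Find $B_0$ or $A_0$ by a forward search. Then find $R(v)$ by a backward search from $v$ in $H_1$, or from $v'$ in $H_2$. Each graph has at most $2n$ vertices and $2(n+m)$ arcs, so this takes $O(n+m)$ time. Equation (1) and Lemma 4 give the guarantee. ∎

In setting (I) this procedure is the algorithm RR-SIM of [1]. In setting (II) it replaces their RR-CIM, which can omit members of an RR-set (Example 3).

## 7 Conclusions & Future Work

In both settings of Theorem 1, the adopters are determined by reachability from the seeds in a random graph. The single-item analysis then applies unchanged. Lemma 3 also locates the failure of the printed statement: it can occur only when a stuck node is forced to adopt $\mathcal B$ as a seed. We do not settle how well CompInfMax can be approximated when such seeds are allowed.

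## Appendix: Counter-Examples

All three examples concern CompInfMax with $q_{\mathcal B|\mathcal A}=1$, $S_{\mathcal A}=\{s\}$ and $U=V$.

**Example 1 (Non-submodularity, after [5]).** Write $a=q_{\mathcal A|\emptyset}$, $a'=q_{\mathcal A|\mathcal B}$ and $b=q_{\mathcal B|\emptyset}$. Take the path $s\to x\to y\to z$ with edge probabilities 1, and let $y$ be a $\mathcal B$-seed.

Node $x$ adopts $\mathcal A$ with probability $a$, or $a'$ if it is a $\mathcal B$-seed. Given this, $y$ adopts $\mathcal A$ with probability $a'$. Given that, $z$ adopts $\mathcal A$ with probability $a+(a'-a)b$, or $a'$ if it is a $\mathcal B$-seed. Only the adoption by $z$ depends on both seeding decisions, so
$$f(\{x,y,z\})-f(\{x,y\})-f(\{y,z\})+f(\{y\})=a'(a'-a)^2(1-b).$$
This is positive whenever (a) and (b) both fail, which violates submodularity.

**Example 2 (Failure of the guarantee).** Let $q_{\mathcal A|\emptyset}=q_{\mathcal B|\emptyset}=0$ and $q_{\mathcal A|\mathcal B}=1$. A node other than $s$ adopts $\mathcal A$ exactly when it is informed of $\mathcal A$ and is a $\mathcal B$-seed. Take a path $s\to x_1\to\dots\to x_k$ with probabilities 1, and edges $s\to z_i$ of probability $\delta>0$ for $1\le i<k$. Seeding $x_1,\dots,x_k$ gives value $k$.

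In [1], the RR-set of $v$ consists of the nodes that convert $v$ when seeded alone. Here the only nonempty such sets are $\{x_1\}$ and the $\{z_i\}$. As $\epsilon\to0$, all of them are sampled with probability tending to 1. GeneralTIM then returns $\{x_1,z_1,\dots,z_{k-1}\}$, of value $1+(k-1)\delta$. The ratio to $k$ can be made arbitrarily small.

**Example 3 (An omission by RR-CIM).** Take a world with live edges $s\to w\to x\to v$ and $s\to v$. Let $w$ and $v$ be $\mathcal A$-open and $\mathcal B$-ready but not $\mathcal A$-ready. Let $x$ be $\mathcal A$-ready but not $\mathcal B$-ready. Then $A_0=\{s\}$, and the path $w\to w'\to x'\to v'$ in $H_2$ shows that seeding $w$ converts $v$.

RR-CIM (Algorithm 4 of [1]) labels $v$ as suspended. From $v$ it searches backward only through nodes that are $\mathcal B$-ready or lie in $A_0$. It therefore stops at $x$ and misses $w$. None of these three nodes is stuck, and the same omission occurs with tested seeds.
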